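# The Complexity of Learning Risk-Sensitive Bidding Strategies in Repeated Multi-Commodity Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bidder who repeatedly divides a budget among bids for $K$ goods and evaluates each period's profit through a utility function $U$. Polynomial-time learning was known for objectives that are additive over the goods. We determine how the running time of learning depends on $U$. Let $d$ be the least order of a homogeneous linear differential equation with constant coefficients satisfied by $U''$, and suppose that the goods are independent given a hidden market regime with $M$ values. For finite $d$, our algorithm, dynamic programming with sparse tests (DPST), has regret $\sqrt T$ up to logarithmic factors and runs in time $(KT)^{O(1+Md)}$. Under the exponential time hypothesis, every policy with regret $O(T^{1-\delta})$ needs time $T^{\Omega(\delta(1+Md))}$. Hence, even for independent goods, polynomial-time learning is possible if and only if $U$ is an exponential polynomial. Under arbitrary dependence, it is possible if and only if the bidder is risk neutral. For logarithmic and power utilities, quasi-polynomial time is necessary and sufficient.

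## 1 Introduction

We consider the repeated multi-commodity auction of Baltaoglu, Tong, and Zhao [1]. In period $t$, a bidder submits bids $x_t=(x_{t,1},\dots,x_{t,K})$ whose sum is at most a budget $B$. The bid for good $k$ clears when it is at least the clearing price $\lambda_{t,k}$, in which case the bidder pays that price and receives the spot price $\pi_{t,k}$. All prices are then revealed. They are i.i.d. over time with an unknown distribution.

The bidder of [1] maximizes expected profit. This is a sum of $K$ terms, one for each good, so a knapsack dynamic program can allocate the budget. A bidder who cares about risk maximizes the expected *utility* of the total profit, which has no such decomposition. We ask which utility functions still allow efficient learning, and under how much dependence among the goods.

### 1.1 Motivating applications

The model describes virtual trading in electricity markets, where the goods are location-hour pairs and the two prices are the day-ahead and real-time prices. Price spikes make risk a central concern. The journal version [2] of [1] therefore adds a risk penalty. That penalty is the sum of the variances of the individual goods, which preserves additivity but leaves out all covariances.

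Prices at different locations move together, in part because of common causes such as weather and congestion. Hidden regimes are one way to describe this, and mixture models have been fitted to these markets [3]. We let the number of regimes measure the amount of dependence. One regime means independent goods, and every finitely supported distribution has finitely many regimes.

### 1.2 Main results and related work

We assign to each utility an order $d\in\{0,1,\dots,\infty\}$, which is finite exactly for exponential polynomials. Our main result is that learning with nearly optimal regret under $M$ regimes has running time exponent

$$\Theta(1+Md).$$

Theorem 1 gives the algorithm and Theorem 2 the lower bound. The lower bound assumes the exponential time hypothesis (ETH). Some assumption is needed, since empirical risk minimization (ERM) would be efficient if P = NP. The consequences are as follows.

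| Criterion | Fixed number $M\ge1$ of regimes | Arbitrary dependence |
|---|---|---|
| Expected profit | polynomial | polynomial |
| Other exponential polynomials | exponent $\Theta(Md)$ | not polynomial |
| Mean-variance | exponent $\Theta(M)$ | not polynomial |
| Logarithmic and power utility | quasi-polynomial | not polynomial |
| Any other utility; mean-CVaR | not polynomial | not polynomial |

Earlier polynomial-time results for this auction concern additive objectives [1, 2] or a single good [4]. Daskalakis and Syrgkanis [5] proved that no-regret learning is hard for a unit-demand bidder facing correlated prices. Dudík et al. [6] avoid that hardness by assuming an optimization oracle. In our lower bound the values are additive and the goods may be independent, so the difficulty comes from the attitude to risk.

For *known, independent* distributions, expected utility has been studied in stochastic combinatorial optimization. Loui [7] treated linear and exponential utilities, and Nikolova et al. [8] studied further cases. The closest work is by Li and Deshpande [9]. They obtain additive error $\varepsilon$ in time $(\text{size}/\varepsilon)^{O(L)}$ for a fixed sum of $L$ exponentials, and they derive approximation schemes for broad classes of utilities (see also [10]). Our lower bound shows that such schemes cannot be fully polynomial for any strictly increasing utility other than an exponential polynomial. To our knowledge, no such classification was known, even offline.

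Exponential polynomials also appear in characterizations of the statistics that obey a Bellman recursion [11, 12]. Those results restrict one type of algorithm, whereas ours applies to all algorithms. The underlying analytic fact goes back to Levi-Civita (see [13]), and Lemma 4 is a local version of it.

Mixtures of product distributions can be learned with polynomially many samples for fixed $M$ [14, 15]. We need error of order $t^{-1/2}$ from $t$ samples, and we obtain it without estimating the components. Lemma 2 is related to the fact that low-degree moments determine such mixtures [15]. We also use list trimming in the tradition of [16], and an encoding of cliques by sums of vectors in the spirit of [17].

## 2 Problem formulation

Clearing prices are positive, so a zero bid never clears. The spreads $g_{t,k}=\pi_{t,k}-\lambda_{t,k}$ satisfy $|g_{t,k}|\le c_k$ for known caps $c_k>0$, scaled so that $\sum_kc_k\le1$. We write $c_A=\sum_{k\in A}c_k$ and omit the time index for a generic period. The profit and expected utility of a bid $x\ge0$ are

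$$Y(x)=\sum_{k=1}^KY_k(x_k),\qquad Y_k(x_k)=g_k\mathbb 1\{x_k\ge\lambda_k\},\qquad r(x)=\mathbb E\,U(Y(x)).$$

The utility $U:[-1,1]\to\mathbb R$ is fixed, continuous, and strictly increasing. Its values at rational points can be computed to any number of bits in polynomial time. We write $\Delta_aU(s)=U(s+a)-U(s)$.

A price distribution $f$ is *$M$-regime* if it is a mixture of $M$ distributions, under each of which the pairs $(\lambda_k,\pi_k)$ are independent across $k$. The two prices of one good may depend on each other arbitrarily. The bidder knows $M$ but never observes the regime.

The *order* $d(U)$ is the least degree of a nonzero real polynomial $p$ such that $U$ is smooth on $(-1,1)$ and

$$p(\partial)\,U''=0,$$

where $\partial$ denotes differentiation. If there is no such $p$, then $d(U)=\infty$. The order is finite exactly when $U$ is an *exponential polynomial*, that is, a finite linear combination of functions $s^je^{\theta s}$ with integer $j\ge0$ and $\theta\in\mathbb C$. Affine utilities have order 0. Quadratic, exponential, and linear-plus-exponential utilities have order 1. Logarithmic utility and all utilities with a kink have infinite order.

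### 2.1 Optimal value under known distribution

Let $\mathcal F=\{x\ge0:\|x\|_1\le B\}$ and $r^*=\sup_{x\in\mathcal F}r(x)$. The following example shows how risk and dependence interact.

**Example.** Let $U(s)=-e^{-s}$. Let regime $i$ have probability $\omega_i$ and conditional expectation $\mathbb E_i$. Then

$$r(x)=-\sum_{i=1}^M\omega_i\prod_{k=1}^K\mathbb E_i\,e^{-Y_k(x_k)}.$$

For $M=1$, taking a logarithm gives an additive problem. For larger $M$, a dynamic program has to track $M$ products. A learner cannot do this directly, because the conditional distributions need not even be identifiable.

The regret of a policy $\mu$ with bids $x_t^\mu\in\mathcal F$ is

$$\mathcal R_T^\mu(f)=\sum_{t=1}^T\mathbb E\big(r^*-r(x_t^\mu)\big).$$

Policies may be randomized and may know $T$. A policy is *efficient* if its total running time is polynomial in $K$, $T$, and the bit length of its inputs, and its regret is at most $\mathrm{poly}(K)\,T^{1-\delta}$ for some $\delta>0$. Our upper bounds count arithmetic operations and evaluations of $U$. Rounding errors below the statistical error are harmless, so polynomially many bits suffice on rational inputs.

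## 3 Online learning approach to risk-sensitive bidding

Our policy approximates ERM by building bids from smaller pieces. It discards a piece whenever a cheaper one behaves similarly in the presence of a few other goods.

### 3.1 Empirical utility function and its optimization

After $t$ periods, let $\hat r(x)$ be the average of $U(Y(x))$ over the observed prices. Define

$$D_k=\{0\}\cup\{\lambda_{i,k}:i\le t,\ \lambda_{i,k}\le B\}.$$

A *candidate* is a bid with $x_k\in D_k$ for all $k$. Rounding a feasible bid down to a candidate leaves $\hat r$ unchanged.

If $U$ is 1-Lipschitz, the proof of Lemma 1 gives $\mathbb E\sup_x|\hat r(x)-r(x)|\le8/\sqrt t$ for every distribution. Exact ERM therefore has regret $O(\sqrt T)$, which matches the lower bound of [1] for expected profit. The remaining obstacle is computational, since there can be $(t+1)^K$ candidates.

### 3.2 Dynamic programming with sparse tests (DPST) policy

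Assume here that $U$ extends analytically to a neighborhood of the complex disc $\{|s|\le3\}$, and let $C_U$ be its maximum modulus on that disc. Every exponential polynomial satisfies this assumption. In period $t+1$, set

$$n=\begin{cases}1&d(U)=0,\\ M(d(U)+2)&1\le d(U)<\infty,\\ M\lceil C_1\log(2t)\rceil&d(U)=\infty,\end{cases}\qquad\quad \eta=C_0C_U\sqrt{\frac{n\log(2Kt)}{t}}.$$

Here $C_0\ge10$ is a sufficiently large absolute constant, and $C_1$ is sufficiently large in terms of $U$.

A *partial bid on* $A\subseteq[K]$ is a bid that is zero outside $A$. We write $z_S$ for the partial bid obtained by restricting $z$ to $S$. A *test* for $A$ is a pair $(S,z)$, where $S\subseteq[K]\setminus A$, $|S|<n$, and $z$ is a candidate partial bid on $S$. For a partial bid $y$ on $A$, define

$$\hat\sigma(y;S,z)=\frac1{w_S}\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\big(\hat r(y+z_{S'})-\hat r(z_{S'})\big),\qquad w_S=\frac{(|S|+1)!}{2^{|S|}}\prod_{k\in S}c_k. \tag{1}$$

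The *signature* $\hat\sigma(y)$ is the vector of these numbers over all tests for $A$.

DPST bids zero in the first period. In period $t+1$, it proceeds as follows.

1. Place the goods at the leaves of a balanced binary tree, and identify each node with the set $A$ of goods below it. The list of leaf $k$ consists of the bids in $D_k$.
2. At an internal node $A$, form all sums $y$ of one bid from each child's list that satisfy $\|y\|_1\le B$. Scan them in order of increasing $\|y\|_1$. Keep $y$ if $\|\hat\sigma(y)-\hat\sigma(y')\|_\infty>3\eta c_A$ for every $y'$ already kept.
3. Submit the bid in the root's list with the largest $\hat r$. If any list grows beyond $(t+1)^n$ entries, stop and bid zero instead.

### 3.3 Convergence and regret of DPST policy

The next theorem requires no smoothness of the price distribution.

**Theorem 1.** *Let $U$ be as in Sec. 3.2, and let $f$ be $M$-regime. If $U$ is affine, $f$ may be arbitrary. In period $t+1$, DPST takes time $(2Kt)^{O(n)}$ and satisfies*

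$$\mathbb E\big(r^*-r(x_{t+1}^{\rm DPST})\big)\le C\log(2K)\sqrt{\frac{n\log(2Kt)}t},$$

*where $C$ depends only on $U$ and $M$. Consequently:*

*(a) If $d=d(U)<\infty$, the regret is $O\big(\log(2K)\sqrt{T\log(2KT)}\big)$ and the total time is $(2KT)^{O(1+Md)}$, with an absolute constant in the exponent.*

*(b) Otherwise, the regret is $O\big(\log(2K)\log(2KT)\sqrt T\big)$ and the total time is $(2KT)^{O(M\log 2T)}$.*

The proof is in Appendix A. For finite order, adding a good to a bid acts as a linear operator on an $n$-dimensional space. The operators are unknown, but they commute and are simultaneously triangular. Hence every interaction among $n$ or more goods is a combination of smaller interactions with controlled coefficients. Two partial bids that agree on the sparse tests therefore agree under every completion. The same dimension bound keeps the lists short.

### 3.4 Lower bound on running time for any bidding policy

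We use the randomized ETH through its standard consequence [18]: for some $c'>0$, no randomized algorithm decides 3-colorability of $\nu$-vertex graphs in time $O(2^{c'\nu})$.

**Theorem 2.** *Assume ETH. There is an absolute constant $c>0$ with the following property. For every $U$, every $M\ge1$, and every integer $0\le d\le d(U)$, there are $K=O(1+M^2d^2)$ goods and caps such that, for $B=1$ and any $\delta\in(0,1)$, no policy with regret $O(T^{1-\delta})$ uniformly over $M$-regime distributions runs in time*

$$O\big(T^{\,c\delta(1+Md)}\big).$$

*This holds even if the policy only has to handle prices with $O(\log T)$ bits. It also holds if the policy only has to handle clearing prices with densities at most 2, whose digits it reads on demand.*

In the last case, $r$ is Lipschitz in the $\ell_1$ norm with constant $4\sup|U|$. Thus the Lipschitz assumption of [1] does not remove the hardness.

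The proof, in Appendix B, uses goods that rarely clear. The expected utility is then essentially a quadratic function of the clearing probabilities, and we show that its quadratic part can be given rank $Md$. A quadratic form of this rank can test for a clique of size $\Omega(Md)$. The obstacle is that raising a bid can only increase the clearing probabilities. We therefore add the encoding to a large increasing term and let the budget constraint hold the total of these terms fixed.

Letting $d$ or $M$ grow in Theorem 2 and combining with Theorem 1 gives the classification.

**Corollary 1.** *Assume ETH.*

*(a) For each fixed $M\ge1$, an efficient policy for $M$-regime distributions exists if and only if $U$ is an exponential polynomial.*

*(b) An efficient policy for all distributions exists if and only if $U$ is affine.*

## 4 Common risk criteria

A bidder with wealth $W$ and constant relative risk aversion $\gamma$ has $U'(s)=(W+s)^{-\gamma}$. The case $\gamma=1$ is logarithmic utility. For these bidders, the exponent of DPST is optimal up to a $\log\log T$ factor.

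**Theorem 3.** *Let $U'(s)=(W+s)^{-\gamma}$ with rational $W>3$ and $\gamma>0$. For fixed $M$, DPST has regret $\sqrt T\,\mathrm{polylog}(KT)$ and runs in time $(KT)^{O(\log T)}$. Under ETH, no policy with regret $\mathrm{poly}(K)\,T^{1-\delta}$ runs in time $(KT)^{o(\log T/\log\log T)}$, even for independent goods.*

The proofs also cover two criteria that are not expected utilities, and the offline problem. In (a) and (b) below, regret is defined with the stated criterion in place of $r$, and the parameters are rational. We write $\mathrm{CVaR}_\alpha$ for the mean of the worst $\alpha$-fraction of outcomes.

**Corollary 2.** *Assume ETH.*

*(a) For the criterion $\mathbb EY-\rho\operatorname{Var}Y$ with $\rho>0$, the bounds of Theorems 1(a) and 2 hold with $d=1$.*

*(b) For the criterion $(1-\rho)\mathbb EY+\rho\,\mathrm{CVaR}_\alpha(Y)$ with $\rho,\alpha\in(0,1)$, there is no efficient policy, even for independent goods.*

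*(c) Consider choosing one lottery from each of several explicit lists to maximize the expected utility of their independent sum. If $U$ is not an exponential polynomial, no algorithm attains additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

Part (a) shows that the covariances omitted in [2] can be restored for a bounded number of regimes, but not in general. The problem in (c) is the path problem on a chain of parallel edges, so its hardness extends to expected-utility paths and spanning trees. Appendices C and D contain the proofs.

## 5 Conclusion

The time needed to learn a risk-sensitive bidding strategy has exponent $\Theta(1+Md)$, where $d$ is the order of the utility and $M$ is the number of hidden regimes. Under ETH, this identifies all utilities that allow efficient learning. It also shows that risk neutrality is what lets the policy of [1] tolerate arbitrary dependence among goods.

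The constant in our regret bound can be exponential in $Md$, and we have not evaluated DPST on market data. It remains open whether the logarithmic factors in Theorem 1 and the $\log\log T$ gap in Theorem 3 can be removed.

## References

[1] S. Baltaoglu, L. Tong, and Q. Zhao. Online learning of optimal bidding strategy in repeated multi-commodity auctions. *NIPS*, 2017.

[2] S. Baltaoglu, L. Tong, and Q. Zhao. Algorithmic bidding for virtual trading in electricity markets. *IEEE Trans. Power Systems*, 2019.

[3] R. Li, A. Svoboda, and S. Oren. Efficiency impact of convergence bidding in the California electricity market. *J. Regulatory Economics*, 2015.

[4] J. Weed, V. Perchet, and P. Rigollet. Online learning in repeated auctions. *COLT*, 2016.

[5] C. Daskalakis and V. Syrgkanis. Learning in auctions: Regret is hard, envy is easy. *FOCS*, 2016.

[6] M. Dudík, N. Haghtalab, H. Luo, R. Schapire, V. Syrgkanis, and J. Wortman Vaughan. Oracle-efficient online learning and auction design. *FOCS*, 2017.

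[7] R. Loui. Optimal paths in graphs with stochastic or multidimensional weights. *Comm. ACM*, 1983.

[8] E. Nikolova, M. Brand, and D. Karger. Optimal route planning under uncertainty. *ICAPS*, 2006.

[9] J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. *Math. Oper. Res.*, 2019.

[10] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. *STOC*, 2013.

[11] M. Rowland, R. Dadashi, S. Kumar, R. Munos, M. Bellemare, and W. Dabney. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.

[12] A. Marthe, A. Garivier, and C. Vernade. Beyond average return in Markov decision processes. *NeurIPS*, 2023.

[13] P. Anselone and J. Korevaar. Translation invariant subspaces of finite dimension. *Proc. AMS*, 1964.

[14] J. Feldman, R. O'Donnell, and R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 2008.

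[15] S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *STOC*, 2019.

[16] O. Ibarra and C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 1975.

[17] A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. *ESA*, 2014.

[18] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[19] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[20] J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 2006.

## A Proof of Theorem 1

Define $\sigma$ by (1) with $r$ in place of $\hat r$. We allow any $S\subseteq[K]\setminus A$ and any $z\ge0$ in this definition, while the vector $\sigma(y)$ still ranges over tests only. The numbers $\sigma(y;S,z)$ and $\hat\sigma(y;S,z)$ are the true and empirical means of $\psi(Y(y))$, where

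$$\psi(a)=\frac1{w_S}\,\Delta_a\prod_{k\in S}\Delta_{Y_k(z_k)}U(0),\qquad|a|\le c_A.$$

Cauchy's estimate gives $|U^{(j)}|\le C_U\,j!\,2^{-j}$ on $[-1,1]$. By the choice of $w_S$, the function $\psi$ is $C_U$-Lipschitz, and $\psi(0)=0$. In particular,

$$|\psi(Y(y))|\le C_Uc_A,\qquad|\sigma(y;S,z)|\le C_Uc_A. \tag{2}$$

**Lemma 1.** *With probability at least $1-1/t$, we have $\|\hat\sigma(y)-\sigma(y)\|_\infty\le\eta c_A$ for every node $A$ and every partial bid $y$ on $A$.*

*Proof.* Fix $A$ and $S$ with $|S|<n$. We bound the deviation uniformly over all $y$ and all $z\ge0$. Condition on the sample, let $\epsilon_i$ be independent random signs, and use the superscript $i$ for period $i$.

After sorting the periods by the price of good $k$, Doob's inequality gives $\mathbb E\sup_{y_k}|\sum_i\epsilon_iY^i_k(y_k)|\le2c_k\sqrt t$. Summing over $k\in A$ gives $\mathbb E\sup_y|\sum_i\epsilon_iY^i(y)|\le2c_A\sqrt t$. The contraction inequality [19, Theorem 4.12] states that applying $C_U$-Lipschitz maps vanishing at zero to the summands increases such an expectation by a factor of at most $2C_U$. Hence, for fixed $z$,

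$$\mathbb E\sup_y\Big|\sum_i\epsilon_i\psi^i(Y^i(y))\Big|\le4C_Uc_A\sqrt t.$$

By (2), changing one sign changes this supremum by at most $2C_Uc_A$. It is therefore sub-Gaussian with variance parameter $tC_U^2c_A^2$. As $z$ varies, at most $(t+1)^n$ different sequences $(\psi^i)$ occur. The expected supremum over both $y$ and $z$ is thus at most

$$C_Uc_A\sqrt t\,\Big(4+\sqrt{2n\log(t+1)}\Big).$$

Symmetrization, McDiarmid's inequality, and a union bound over at most $2K(K+1)^n$ pairs $(A,S)$ finish the proof. ∎

For $1\le d(U)<\infty$, we need a linear representation of $\sigma$. Let $V$ be the space of complex solutions of $p(\partial)h''=0$, with $p$ as in the definition of the order. It is invariant under translations, has dimension $d(U)+2$, and contains the analytic extension of $U$. Fix $z$. On the $n$-dimensional space $V^M$, define

$$h^y_i(s)=\mathbb E_iU(s+Y(y))-U(s),\qquad (E_kh)_i(s)=\mathbb E_ih_i(s+Y_k(z_k))-h_i(s),\qquad \ell(h)=\sum_i\omega_ih_i(0).$$

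The operators $E_k$ commute. Independence within each regime gives

$$w_S\,\sigma(y;S,z)=\ell\Big(\prod_{k\in S}E_k\,h^y\Big). \tag{3}$$

**Lemma 2.** *Let $y,y'$ be partial bids on $A$ with $\|\sigma(y)-\sigma(y')\|_\infty\le\varepsilon$, where $\varepsilon=5\eta c_A$. Then $|r(y+z)-r(y'+z)|\le C\varepsilon$ for every candidate partial bid $z$ on $[K]\setminus A$, where $C$ depends only on $U$ and $M$.*

*Proof.* Put $a(S)=w_S\big(\sigma(y;S,z)-\sigma(y';S,z)\big)$. Möbius inversion gives

$$r(y+z)-r(y'+z)=\sum_{S\subseteq[K]\setminus A}a(S).$$

The hypothesis gives $|a(S)|\le\varepsilon w_S$ for $|S|<n$. If $U$ is affine, then $a(S)=0$ for $S\ne\emptyset$ under any distribution, and we are done.

Suppose that $1\le d(U)<\infty$. Choose a basis of $V$ in which $\partial$ is upper triangular, with diagonal entries $\theta_j$. Translation by $s$ equals $e^{s\partial}$, so every $E_k$ is upper triangular in the induced basis of $V^M$. Its diagonal entries $e_{k,1},\dots,e_{k,n}$ have the form $\mathbb E_ie^{\theta_jY_k(z_k)}-1$. They have modulus at most $\beta c_k$, where $\beta=\max(1,\max_j|\theta_j|e^{|\theta_j|})$.

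The operator $E_k-e_{k,j}I$ maps the span of the first $j$ basis vectors into the span of the first $j-1$. Therefore

$$\prod_{j=1}^n\big(E_{k_j}-e_{k_j,j}I\big)=0\qquad\text{for all }k_1,\dots,k_n.$$

If $|S|\ge n$, choose distinct $k_1,\dots,k_n\in S$, multiply this identity by the remaining $E_k$ with $k\in S$, and apply (3). We obtain

$$a(S)=-\sum_{\emptyset\ne P\subseteq[n]}\ \prod_{j\in P}(-e_{k_j,j})\ a\big(S\setminus\{k_j:j\in P\}\big). \tag{4}$$

We claim that $|a(S)|\le\varepsilon\prod_{k\in S}(2n\beta c_k)$ for all $S$. For $|S|<n$, this follows from $(|S|+1)!\le n^{|S|}$. For larger $S$, it follows by induction from (4), because

$$\sum_{\emptyset\ne P\subseteq[n]}(2n)^{-|P|}\le e^{1/2}-1<1.$$

Summing over $S$ gives $\sum_S|a(S)|\le\varepsilon\prod_k(1+2n\beta c_k)\le\varepsilon e^{2n\beta}$.

Finally, suppose that $d(U)=\infty$. Since $\sum_kc_k\le1$, we have $\sum_{|S|=j}w_S\le(j+1)2^{-j}$. Using (2) for $|S|\ge n$ gives

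$$\sum_S|a(S)|\le4\varepsilon+2C_Uc_A\sum_{j\ge n}(j+1)2^{-j}\le4\varepsilon+C_Uc_A/t\le5\varepsilon$$

when $C_1$ is large. ∎

**Lemma 3.** *On the event of Lemma 1, every list has at most $(t+1)^n$ entries.*

*Proof.* This is clear for leaves. At an internal node, we first show that all vectors $\sigma(y)$ lie within distance $C_Uc_A/t$ of a real subspace of dimension at most $n$.

For affine $U$, there is only one test. For other finite orders, the claim follows from (3), since $h^y$ is real. For infinite order, let $U_0$ be the Taylor polynomial of $U$ of degree $n/M-1$. If $C_1$ is large, then $|U-U_0|\le C_U/t$ on the disc of radius 3. Signatures are linear in the utility, so (2) applied to $U-U_0$ bounds the change in $\sigma(y)$ by $C_Uc_A/t$. Formula (3) applies to $U_0$, with $V$ the space of polynomials of degree below $n/M$. This proves the claim.

The true signatures of kept bids are more than $\eta c_A\ge8C_Uc_A/\sqrt t$ apart. Their approximations in the subspace are therefore at least $6C_Uc_A/\sqrt t$ apart and have norm at most $2C_Uc_A$. Comparing volumes bounds their number by $(1+\sqrt t)^n$. ∎

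We now bound the regret on the event of Lemma 1. At the root, that lemma gives $|\hat r(x)-r(x)|\le\eta$ for all $x$. Take any feasible $x$ and round it down to a candidate. Since $\hat r$ is unchanged, $r$ changes by at most $2\eta$.

Visit the internal nodes from the bottom up. When we reach $A$, the restrictions of the current bid to the children of $A$ belong to their lists. Its restriction $y$ to $A$ is therefore scanned in step 2. If $y$ is discarded, replace it by a kept $y'$ that caused the rejection. The bid remains a feasible candidate because $\|y'\|_1\le\|y\|_1$. The two true signatures differ by at most $5\eta c_A$, so $r$ changes by $O(\eta c_A)$ by Lemma 2.

The sum of $c_A$ over internal nodes is at most $\lceil\log_2K\rceil$. Thus the root's list contains a bid whose value is within $O(\eta\log 2K)$ of $r(x)$. Step 3 loses at most $2\eta$ more, and the failure event contributes $O(1/t)$. This proves the convergence bound, and summing over $t$ gives the regret bounds.

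Each node has at most $(1+K(t+1))^n$ tests and scans at most $(t+1)^{2n}$ bids. Each entry of a signature needs at most $2^n$ evaluations of $\hat r$. The time per period is therefore $(2Kt)^{O(n)}$. For finite order $d$, we have $n\le1+3Md$. ∎

## B Proof of Theorem 2

If $Md<10$, the claim holds for $c<1/10$, since submitting $T$ bids takes time $T$. Otherwise, put

$$q=\lfloor(Md-2)/4\rfloor\ge2,\qquad J=q^2+1.$$

We will use a policy to find a $q$-clique in a graph $G$ with vertex set $[N]$ and at least one edge.

### B.1 A quadratic form of large rank

**Lemma 4.** *Let $1\le d\le d(U)$. There are $c_0\in(0,1)$, a random variable $Z$ with at most two values and $|Z|\le c_0$, and distinct points $a_1>0,a_2,\dots,a_m$ with $|a_j|\le(1-c_0)/J$, such that the function $\tilde U(s)=\mathbb EU(Z+s)$ satisfies $\tilde U(0)>U(0)$ and the matrix*

$$H_{jl}=\Delta_{a_j}\Delta_{a_l}\tilde U(0)$$

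*has rank at least $d$. The cap $c_0$, the points, and the law of $Z$ can be taken rational.*

*Proof.* For $s\in(-1,1)$, let $H_s(a,b)=\Delta_a\Delta_bU(s)$. Suppose that this kernel has rank below $d$ on $(-h,h)^2$ for some small $h>0$. For a smooth $\phi$ compactly supported in $(-h,h)$, put $U_\phi(a)=\int U(s+a+b)\phi(b)\,db$. For $j\ge1$,

$$U_\phi^{(j)}(a)-U_\phi^{(j)}(0)=(-1)^j\int H_s(a,b)\,\phi^{(j)}(b)\,db.$$

These functions of $a$ lie in the span of the functions $H_s(\cdot,b)$, so those with $j=1,\dots,d$ are linearly dependent. Differentiating the dependence gives $p_\phi(\partial)U_\phi''=0$ on $(-h,h)$, where $p_\phi$ has degree below $d$ and a unit coefficient vector.

Let $\phi$ tend to a point mass at zero, along a sequence on which $p_\phi$ converges. The limit $p$ is nonzero, and $p(\partial)U''=0$ near $s$ in the sense of distributions. Distributional solutions of this equation are classical. Hence $U$ is real analytic near $s$.

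If this happened at every $s$, then $U$ would be real analytic on $(-1,1)$. The equation found at one point would hold throughout, contradicting $d(U)\ge d$. So there is an $s$ for which $H_s$ has rank at least $d$ on every small square $(-h,h)^2$.

Choose a rational $c_0$ with $\max(|s|,1/2)<c_0<1$. Choose points of modulus below $(1-c_0)/J$ on which $H_s$ has a nonzero $d\times d$ minor, and include a positive point $a_1$. By continuity, we may move $s$ and the points to rationals.

Let $Z=s$ with probability $\zeta$ and $Z=1/2$ otherwise. The corresponding minor of $\zeta H_s+(1-\zeta)H_{1/2}$ is a polynomial in $\zeta$ that is nonzero at $\zeta=1$. Take a rational $\zeta>0$ that is not a root and is small enough that $\mathbb EU(Z)>U(0)$. ∎

On arrays $w\in\mathbb R^{M\times m}$, define

$$L(w)=\frac1M\sum_{i,j}w_{ij}\,\Delta_{a_j}\tilde U(0),\qquad Q(w,w')=\frac1M\sum_{i,j,l}H_{jl}\,w_{ij}w'_{il}.$$

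The symmetric form $Q$ has rank at least $Md$. For some sign $\chi\in\{-1,1\}$, the form $\chi Q$ is therefore positive definite on a subspace of $\ker L$ of dimension at least $Md/2-1\ge2q$. Also $\Delta_{a_1}\tilde U(0)>0$. Hence there are a linear map $\iota:\mathbb R^{2q}\to\mathbb R^{M\times m}$ and a rational array $\mathbf b$ with

$$L(\iota v)=0,\qquad Q(\iota v,\iota v)=2\chi\|v\|_2^2,\qquad \mathbf b_{ij}\ge1,\qquad L(\mathbf b)\ge1. \tag{5}$$

The entries of $\iota$ can be obtained from finitely many fixed values of $U$ by field operations and square roots. They can thus be approximated in polynomial time.

Let $\kappa\ge2$ bound $q$, $Mm$, $\sup|U|$, $1/(\tilde U(0)-U(0))$, and the moduli of the entries of $\iota$ and $\mathbf b$. Below, "poly" denotes a quantity bounded by $(\kappa N)^C$ for an *absolute* constant $C$.

### B.2 Encoding cliques

**Lemma 5.** *For either sign $\chi$, one can construct $q^2$ lists, each with $N^2$ entries $(v,\theta)\in\mathbb Z^{2q}\times\mathbb Z$ of magnitude poly, with the following properties. For every selection of one entry per list,*

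$$\Phi=\chi\Big\|\sum_kv_k\Big\|_2^2+\sum_k\theta_k\le0.$$

*A selection with $\Phi=0$ exists if $G$ has a $q$-clique, and every such selection exhibits one.*

*Proof.* View $\mathbb Z^{2q}$ as $q$ blocks of two coordinates. For each pair $\alpha<\beta$ in $[q]$, make a list with one entry for each ordered pair $(u_{\alpha\beta},u_{\beta\alpha})$ of adjacent vertices.

If $\chi=1$, the vector of this entry has $(u_{\alpha\beta},0)$ in block $\alpha$, $(u_{\beta\alpha},0)$ in block $\beta$, and zeros elsewhere. Put $\theta=-(q-1)(u_{\alpha\beta}^2+u_{\beta\alpha}^2)$. Then

$$\Phi=\sum_\alpha\Big[\Big(\sum_{\beta\ne\alpha}u_{\alpha\beta}\Big)^2-(q-1)\sum_{\beta\ne\alpha}u_{\alpha\beta}^2\Big].$$

By Cauchy–Schwarz, $\Phi\le0$, with equality exactly when each $u_{\alpha\beta}$ equals a vertex $u_\alpha$ independent of $\beta$.

If $\chi=-1$, put $(u_{\alpha\beta},u_{\alpha\beta}^2)$ in block $\alpha$ and $(u_{\beta\alpha},u_{\beta\alpha}^2)$ in block $\beta$. For each $\alpha$, add a list whose entries have $-(q-1)(u_\alpha,u_\alpha^2)$ in block $\alpha$, for $u_\alpha\in[N]$. Set every $\theta$ to zero. Then $\Phi=0$ exactly when the vectors sum to zero, which is equivalent to $\sum_{\beta\ne\alpha}(u_{\alpha\beta}-u_\alpha)^2=0$ for all $\alpha$.

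In both cases, the selections with $\Phi=0$ correspond to cliques $u_1,\dots,u_q$. Repeat entries and add lists of zeros to reach the stated sizes. ∎

We extend the lists to real indices. Number the entries of list $k$ as $(v_k(x),\theta_k(x))$ for $x=1,\dots,N^2$. Add the entry $(0,-\Gamma)$ at $x=0$, where $\Gamma=\mathrm{poly}$ is so large that using it forces $\Phi\le-1$.

Interpolate linearly on $[0,N^2]$. The resulting $\Phi$ is $\Gamma'$-Lipschitz in each coordinate for some $\Gamma'=\mathrm{poly}$. Subtract $\Gamma'\operatorname{dist}(x,\mathbb Z)$ from each $\theta_k(x)$. Rounding to the nearest integers now cannot decrease $\Phi$. Therefore

$$\Phi(x)>-1\quad\Longrightarrow\quad\text{the rounding of }x\text{ exhibits a }q\text{-clique}. \tag{6}$$

### B.3 The price distribution

Let $R=q^2N^2$ and $B=2R$; we rescale at the end. The goods are $0,1,\dots,J$. Good 0 has cap $c_0$, and the others have cap $(1-c_0)/J$. The regime is uniform on $[M]$.

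Good 0 has a clearing price uniform on $(0,R]$ and an independent spread $Z$, in every regime. Goods $1,\dots,q^2$ represent the lists and have range $N_k=N^2$. Good $J$ absorbs unused budget. It has range $N_J=R$ and $v_J=0$, $\theta_J=0$.

For $k\ge1$ and $x\in[0,N_k]$, define

$$\begin{aligned}
p_k(x)&=\Lambda x\,\mathbf b+\iota v_k(x),\\
\varphi_k(x)&=\tfrac12Q(p_k(x),p_k(x))+\theta_k(x)-\theta_k(0)-\Lambda R\,Q(\mathbf b,\iota v_k(x)),\\
\tilde p_k(x)&=p_k(x)+\xi\,\varphi_k(x)\,\mathbf b/L(\mathbf b).
\end{aligned} \tag{7}$$

First choose $\Lambda=\mathrm{poly}$, at least 1, so that every entry of every $p_k$ has slope at least 1. Then choose $\xi=1/\mathrm{poly}$ small enough for the estimates below. In particular, every entry of $\tilde p_k$ starts at zero and has slope at least $1/2$, and the entries of $\xi\tilde p_k$ sum to at most 1.

In regime $i$, let the goods be independent, with

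$$\Pr{}_i(\lambda_k\le x,\ g_k=a_j)=\xi\,\tilde p_k(x)_{ij},\qquad0\le x\le N_k.$$

With the remaining probability, $\lambda_k$ is uniform on $(2R,3R]$ and $g_k=0$. Reducing a feasible bid to satisfy $x_0\le R$ and $x_k\le N_k$ does not change its profit, so we consider only such bids.

Let $X=\sum_{k\ge1}Y_k(x_k)$, $F(x)=\mathbb E\tilde U(X)$, and $\bar x=\sum_{k\ge1}x_k$. We use the identity

$$\tilde U(X)=\sum_{S\subseteq[J]}\ \prod_{k\in S}\Delta_{Y_k(x_k)}\tilde U(0).$$

The term for $S$ vanishes unless all goods in $S$ clear, which has probability at most $(\xi\,\mathrm{poly})^{|S|}$. Its modulus is at most $2^{|S|}\kappa$. Hence

$$F(x)=\tilde U(0)+\xi\sum_kL(\tilde p_k)+\xi^2\sum_{k<l}Q(p_k,p_l)+O(\xi^3\mathrm{poly}).$$

By (5) and (7), $L(\tilde p_k)=\Lambda L(\mathbf b)x_k+\xi\varphi_k$. The first term of $\varphi_k$ completes the square. With $v=\sum_kv_k(x_k)$, we have

$$\sum_k\tfrac12Q(p_k,p_k)+\sum_{k<l}Q(p_k,p_l)=\tfrac12\Lambda^2\bar x^2Q(\mathbf b,\mathbf b)+\Lambda\bar x\,Q(\mathbf b,\iota v)+\chi\|v\|_2^2.$$

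It follows that, for a constant $F_0$ and sufficiently small $\xi$,

$$\big|F(x)-F_0-\xi(\bar x-R)\,\tau(x)-\xi^2\Phi(x)\big|\le\xi^2/8, \tag{8}$$

where

$$\tau(x)=\Lambda L(\mathbf b)+\xi\big[\tfrac12\Lambda^2(\bar x+R)\,Q(\mathbf b,\mathbf b)+\Lambda\, Q(\mathbf b,\iota v)\big]\in[0,\mathrm{poly}].$$

Next we account for good 0, which clears with probability $y=x_0/R$. We have $r(x)=yF(x)+(1-y)\mathbb EU(X)$. Since $X=0$ except with probability $\xi\,\mathrm{poly}$, we also have $F(x)-\mathbb EU(X)\ge1/(2\kappa)$. Thus

$$r(x)\le F(x)-\frac{1-y}{2\kappa}.$$

The budget constraint gives $\bar x-R\le(1-y)R$. For small $\xi$, this implies $\xi(\bar x-R)\tau(x)\le(1-y)/(2\kappa)$. By (8), every feasible bid satisfies

$$r(x)\le F_0+\xi^2\Phi(x)+\xi^2/8.$$

Suppose that $G$ has a $q$-clique. Bid $R$ on good 0, bid the indices of a selection with $\Phi=0$ on the list goods, and bid the remaining budget on good $J$. Then $y=1$ and $\bar x=R$, so $r^*\ge F_0-\xi^2/8$. Together with (6), this proves the following statement.

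$$\text{If }G\text{ has a }q\text{-clique, every feasible bid with }r(x)>r^*-\xi^2/2\text{ exhibits one.} \tag{9}$$

The bid just constructed is integral. If we round all clearing prices up to integers and keep the spreads, a bid $x$ acts as $\lfloor x\rfloor$ did before. So (9) also holds for this discrete distribution, with the clique read from $\lfloor x\rfloor$.

Finally, divide the clearing prices and the budget by $2R$, again keeping the spreads. Then $B=1$. In the continuous version, every clearing price has density at most 2 when $\xi$ is small.

### B.4 The reduction

Suppose that a policy has regret at most $CT^{1-\delta}$ and time $O(T^a)$, where necessarily $a\ge1$. Run it on the distribution above with

$$T=\big\lceil(16C/\xi^2)^{1/\delta}\big\rceil,$$

and check whether any of its bids exhibits a clique. If a clique exists, (9) and Markov's inequality show that we miss it with probability at most $1/8$.

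The distribution can be simulated efficiently. Its densities are piecewise linear with poly pieces, and rational approximations of their coefficients give total variation error at most $1/(8T)$ per period. Prices in the discrete version have $O(\log T)$ bits. In the continuous version, digits are generated on demand with polynomial overhead. We thus obtain a randomized clique algorithm whose time is a fixed polynomial in $\kappa$, $N$, $T$, and the policy's running time. For fixed $U,M,d$, this is $O(N^{C'a/\delta})$ with an absolute constant $C'$.

We finish with the standard reduction from coloring (cf. [20]). Split a $\nu$-vertex graph into $q$ groups of nearly equal size. Let the vertices of $G$ be the proper 3-colorings of single groups, and join two of them if they color different groups compatibly. Then $N\le q\,3^{\lceil\nu/q\rceil}$, and the $q$-cliques of $G$ correspond to proper colorings of the whole graph. Colorability is therefore decided in time $O(3^{C'a\nu/(\delta q)})$. ETH forces $a=\Omega(\delta q)=\Omega(\delta(1+Md))$. ∎

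## C Proof of Theorem 3

The upper bound is Theorem 1(b). For the lower bound, we construct the data of Sec. B.1 explicitly, for $M=1$ and any $q\ge2$, with $\kappa=q^{O(q)}$.

Take $Z=c_0=1/2$, $m=2q+1$, $h=1/(2mJ)$, and $a_j=jh$. The identity

$$(W+s)^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty\theta^{\gamma-1}e^{-\theta(W+s)}\,d\theta$$

gives

$$-Q(w,w)=\frac1{\Gamma(\gamma)}\int_0^\infty\theta^{\gamma-2}e^{-\theta(W+1/2)}P(e^{-h\theta})^2\,d\theta,\qquad P(y)=\sum_{j=1}^mw_j(1-y^j).$$

For $\theta_0\in[1,1+\frac1{m+1}]$, consider the points $y_i=\exp\big(-h(\theta_0+\frac i{m+1})\big)$ with $0\le i\le m$. They lie in $(0,1)$ and are at least $h/(2m+2)$ apart. Lagrange interpolation bounds the coefficients of $P$:

$$\|w\|_1\le\Big(\frac{4(m+1)}h\Big)^m\sum_{i=0}^m|P(y_i)|.$$

Averaging over $\theta_0$ gives $\|w\|_1\le q^{O(q)}\int_1^2|P(e^{-h\theta})|\,d\theta$. By Cauchy–Schwarz,

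$$-Q(w,w)\ge q^{-O(q)}\|w\|_1^2.$$

The kernel of $L$ has dimension $2q$, and every coefficient of $L$ is at least $q^{-O(1)}$. Orthonormalizing this kernel with respect to $-Q/2$ gives $\iota$ as in (5), with $\chi=-1$. The last inequality shows that its entries are at most $q^{O(q)}$ and can be approximated in time polynomial in $q$ and the number of bits. Take $\mathbf b$ to be a suitable multiple of the all-ones vector. Thus $\kappa=q^{O(q)}$.

Now apply Secs. B.2–B.4 with $q=\lceil\sqrt{\nu/\log\nu}\rceil$. Both $N$ and $\kappa$ are $2^{O(\sqrt{\nu\log\nu})}$, and $K=q^2+2$. We may therefore take $\log T=\Theta(\sqrt{\nu\log\nu})$, for which $(\log T)^2/\log\log T=\Theta(\nu)$. A policy with time $(KT)^{o(\log T/\log\log T)}$ would decide 3-colorability in time $2^{o(\nu)}$, contrary to ETH. ∎

## D Proof of Corollary 2

For the lower bounds in (a) and (b), we use Appendix B with $Z=0$, without good 0, and with budget $R$. The condition $\tilde U(0)>U(0)$ is then unnecessary. Every feasible bid has $\bar x\le R$, so (8) gives (9) directly.

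*(a)* For the upper bound, run DPST with $n=6M$ and $C_U=9$, using the concatenated signatures of the functions $s$ and $s^2$. Appendix A does not use monotonicity of the utility. By (3), the concatenated signatures span at most $6M$ dimensions. The replacement argument then preserves both $\mathbb EY$ and $\mathbb EY^2$ to within $O(\eta\log2K)$. The criterion is a Lipschitz function of these two moments, so maximizing its empirical value over the root's list gives the stated regret.

For the lower bound, the criterion equals $\mathbb EU(Y)+\rho(\mathbb EY)^2$ with $U(s)=s-\rho s^2$. Use a single rational point $a_1\in(0,1/J]$ with $U(a_1)>0$. Then $Q$ has rank $M$, and (5) can be satisfied as before. Since there is only one point,

$$\mathbb EY=\frac{a_1}{U(a_1)}\,\xi\sum_kL(\tilde p_k)=\frac{a_1\Lambda L(\mathbf b)}{U(a_1)}\,\xi\bar x+O(\xi^2\mathrm{poly}).$$

Up to $O(\xi^3\mathrm{poly})$, the extra term $\rho(\mathbb EY)^2$ is a multiple of $\xi^2\bar x^2$. It changes only $F_0$ and $\tau$ in (8), and $\tau$ remains in $[0,\mathrm{poly}]$.

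*(b)* Let $U(s)=(1-\rho)s+(\rho/\alpha)\min(s,0)$. This function is not smooth at zero. By the proof of Lemma 4, the kernel $H_0$ has infinite rank on every small square, so (5) can be satisfied for every $q$ with $M=1$ and $Z=0$. For small $\xi$, every bid has $\Pr(Y\ne0)<\min(\alpha,1-\alpha)$. The criterion then equals $\mathbb EU(Y)$, and Appendix B applies for every $d$.

*(c)* Take the data of Sec. B.1 with $M=1$ and arbitrary fixed $q$. Replace each entry $(v,\theta)$ of Lemma 5 by the lottery that pays $a_j$ with probability $\xi\tilde p_j$ and zero otherwise, where

$$p=\Lambda\mathbf b+\iota v,\qquad \tilde p=p+\xi\big[\tfrac12Q(p,p)+\theta-\Lambda q^2Q(\mathbf b,\iota v)\big]\mathbf b/L(\mathbf b).$$

These probabilities are valid for suitable $\Lambda=\mathrm{poly}$ and $\xi=1/\mathrm{poly}$. Add one list containing only $Z$. The calculation leading to (8) shows that every selection has expected utility within $\xi^2/8$ of a constant plus $\xi^2\Phi$. After rounding the probabilities to sufficiently accurate rationals, any selection with additive error $\xi^2/4$ exhibits a clique if one exists. A fully polynomial scheme would thus find $q$-cliques in time $O(N^C)$ with $C$ independent of $q$. As in Sec. B.4, this contradicts ETH. ∎
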